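\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\SUBS}{\mathrm{SUBS}}
\newcommand{\GSUBS}{\gamma\text{-}\mathrm{SUBS}}
\newcommand{\PTIME}{\mathrm{P}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Head}{\mathsf{Head}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Lft}{\mathsf{Left}}
\newcommand{\Rgt}{\mathsf{Right}}
\newcommand{\Win}{\mathsf{Win}}

\title{A Linear-Size Gap Theorem for $\ALC$ Subsumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

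\begin{document}
\maketitle

\begin{abstract}
We prove an analogue of the PCP theorem for the description logic $\ALC$. For some $\gamma>0$ it is $\EXP$-complete to distinguish a subsumption that does not follow from a terminology from one that still follows after any $\gamma$-fraction of the axioms is deleted, even if each axiom contains at most one constructor. For $N$ axioms the problem takes deterministic time $2^{\Theta(N)}$, without any complexity assumption. This holds for every fragment given by a Boolean clone and at least one quantifier, except for the sublogics of $\mathcal{EL}^\bot$ and of its dual, which are tractable. For terminologies of $k$-clauses of quantifier depth at most two, with $k$ sufficiently large, we find the exact threshold: a $(1-2^{-k})$-fraction of the axioms is always consistent, and improving on this by a single axiom takes exponential time even if the whole terminology is consistent.
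\end{abstract}

\section{Introduction}
The basic reasoning task of a description logic is to decide whether a terminology (TBox) entails that one concept is subsumed by another. This task is $\EXP$-complete for $\ALC$ \cite{DLHB} and already for $\mathcal{FL}_0$, which has only conjunction and universal restrictions \cite{bbl05,hof05}. It is tractable for $\mathcal{EL}^\bot$ \cite{bbl05}. To locate the cause of intractability, Meier \cite{mei12} classified the problem by the available quantifiers and, using Post's lattice, by the available Boolean operators. A few cases remained open. Satisfiability is classified in \cite{ms13}, and \cite{bcgm26} surveys the area.

One may also ask where the hardness sits inside a terminology. The usual lower bounds spend a few axioms on each cell of a Turing machine tape, and the simulation breaks down when the axioms of one cell are removed. This leaves room for an efficient reasoner that is allowed to be wrong whenever the answer hinges on a small fraction of the axioms. The same question arises in ontology repair, where axioms are removed until an unwanted consequence disappears \cite{sc03,bknp18}: can one efficiently find a repair of nearly maximum size? Simple amplification does not answer this. Taking many copies of a hard instance leaves the fraction of critical axioms unchanged, and merging axioms is impossible if their length is bounded.

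In propositional logic such questions are settled by the PCP theorem \cite{almss98}, and the threshold for $k$-clauses is due to H\aa stad \cite{has01}. The closest results beyond NP concern PSPACE, namely probabilistically checkable debates \cite{cfls95} and reconfiguration problems \cite{ho24,km23,ho26}. Connections between PCPs and circuits with adversarial faults are studied in \cite{gs95,abgnv26}. We know of no result of this kind for $\EXP$-hard description logics. Two obstacles keep us from using standard PCPs. Their length is superlinear, which would spoil a tight time bound. They also rely on guessing a proof, whereas $\mathcal{FL}_0$ has no disjunction.

\paragraph{Main results.}
Let $\GSUBS_\Q(B)$ be the problem of distinguishing subsumptions that fail from subsumptions that survive every deletion of a $\gamma$-fraction of the axioms. Each axiom may contain at most one constructor, which is an operator from $B$ or a quantifier from $\Q$. For a suitable $\gamma>0$ we obtain the following classification (Theorems~\ref{thm:main} and~\ref{thm:none}). The middle column is known, since there even exact subsumption is tractable.
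\[
\begin{array}{c|c|c}
\Q & \text{in $\PTIME$ if $[B]$ is contained in} & \text{otherwise}\\\hline
\emptyset & \cl E,\ \cl V\text{ or }\cl N & \coNP\text{-complete}\\
\{\exists\} & \cl E & \EXP\text{-complete, time }2^{\Theta(N)}\\
\{\forall\} & \cl V & \EXP\text{-complete, time }2^{\Theta(N)}\\
\{\exists,\forall\} & \text{(never)} & \EXP\text{-complete, time }2^{\Theta(N)}
\end{array}
\]
Here $N$ is the number of axioms. So in every intractable fragment with a quantifier, tolerating a small constant error saves at most a constant factor in the exponent. The corresponding statement for 3-SAT is the Gap Exponential Time Hypothesis \cite{din16}. For terminologies it holds unconditionally. The table also settles the cases left open in \cite{mei12}.

Two further theorems concern the largest consistent part of an $\ALC$ terminology. For every $\varepsilon>0$, approximating it within the factor $\varepsilon$ takes exponential time on axioms whose length is bounded in terms of $\varepsilon$ (Theorem~\ref{thm:any}). For $k$-clauses of quantifier depth at most two and all sufficiently large $k$, the trivial ratio $1-2^{-k}$ is optimal, with no additive slack (Theorem~\ref{thm:clauses}). As in \cite{mei12}, the number of role names is unbounded throughout.

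The exponential lower bounds do not use the PCP theorem. We place a constant number of axioms on every edge of an expander. By a theorem of Alon and Chung \cite{ac88}, every constant fraction of the edges contains a path of linear length. An alternating machine uses such a path as its tape and reads an encoding of the input from it. The main difficulty is that the machine must never enter a vertex twice, although it cannot tell locally whether a vertex is in use. We therefore label the graphs so that the first logarithmically many steps, which are safe because the girth is large, reveal both the graph and the position in it. From then on the machine certifies each step by a computation on the tape it has already built.

\section{Preliminaries}
All reductions are polynomial-time many-one reductions.

\paragraph{Post's Lattice.}
Throughout, $B$ is a finite set of Boolean functions and $[B]$ is the clone it generates. We need the clones
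$\cl E=[\land,0,1]$, $\cl V=[\lor,0,1]$, $\cl N=[\lnot,0,1]$, $\cl L=[\oplus,0,1]$ and $\cl M=[\land,\lor,0,1]$.
By \cite{pos41}, a clone that contains both constants and lies in none of $\cl E,\cl V,\cl N$ contains $\cl L$ or $\cl M$.

\paragraph{Description Logic.}
For $\Q\subseteq\{\exists,\forall\}$, the \emph{$B$-$\Q$-concepts} are built from concept names by the operators in $B$ and by the restrictions $\exists r.C$ and $\forall r.C$ with a quantifier in $\Q$. An interpretation $\I$ assigns subsets of a nonempty domain to concept names and binary relations to roles. Boolean operators act pointwise. An element belongs to $\exists r.C$ if some $r$-successor is in $C$, and to $\forall r.C$ if all its $r$-successors are. A role is \emph{serial} in $\I$ if every element has a successor, and $\I$ is \emph{functional} if every role is a total function.

A TBox $\T$ is a finite set of axioms $C\sqsubseteq D$, and $|\T|$ is their number. An axiom is satisfied by $\I$ if $C^\I\subseteq D^\I$, and is \emph{violated} otherwise. A TBox is \emph{consistent} if it has a model. The problem $\SUBS_\Q(B)$ asks whether $\T\models C\sqsubseteq D$, where all concepts are $B$-$\Q$-concepts.

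\begin{theorem}[\cite{bbl05,mei12}]\label{thm:easy}
$\SUBS_\Q(B)$ is in $\PTIME$ in each of the following cases.
\begin{enumerate}
\item $\Q=\{\exists\}$ and $[B]\subseteq\cl E$.
\item $\Q=\{\forall\}$ and $[B]\subseteq\cl V$.
\item $\Q=\emptyset$ and $[B]$ is contained in $\cl E$, $\cl V$ or $\cl N$.
\end{enumerate}
\end{theorem}

\paragraph{Gap Problems.}
An axiom is \emph{flat} if it contains at most one occurrence of an operator or quantifier. An instance of the promise problem $\GSUBS_\Q(B)$ consists of a TBox $\T$ of flat $B$-$\Q$-axioms and two concept names $A,Z$.
\begin{itemize}
\item It is a yes-instance if $\T'\models A\sqsubseteq Z$ for all $\T'\subseteq\T$ with $|\T\setminus\T'|\le\gamma|\T|$.
\item It is a no-instance if $\T\not\models A\sqsubseteq Z$.
\end{itemize}
We write $\val(\T)$ for the largest fraction of the axioms of $\T$ that one interpretation satisfies.

Fix an $\EXP$-complete language $\Lang\subseteq\{0,1\}^*$ that is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For instance, take the marked union of a padded $\EXP$-complete language and a language given by the time hierarchy theorem. A promise problem is \emph{exponentially hard} if $\Lang$ reduces to it so that words of length $n$ are mapped to TBoxes with $O(n)$ axioms. Such a problem is $\EXP$-hard, and for some $c>0$ no deterministic algorithm solves it in time $O(2^{cN})$, where $N=|\T|$. On axioms of bounded length, type elimination decides subsumption between names and consistency in time $2^{O(N)}$ (names count as single symbols). When both bounds hold we say that the problem \emph{takes time $2^{\Theta(N)}$}.

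\paragraph{Expanders and Codes.}
Graphs are simple and undirected. An \emph{arc} is an edge with one of its two orientations. A \emph{path} is a walk without repeated vertices, and its length is its number of edges.

\begin{theorem}[\cite{lps88}]\label{thm:lps}
For arbitrarily large $d$ there are $d$-regular Cayley graphs $H_1,H_2,\dots$ on $n_1,n_2,\dots$ vertices, with $2n_j\le n_{j+1}=O(n_j)$, such that $H_j$ is computable in time polynomial in $n_j$, has girth greater than $\frac12\log_d n_j$, and has only one eigenvalue of absolute value greater than $2\sqrt d$.
\end{theorem}

These are the graphs $X^{p,q}$ of \cite{lps88} with $d=p+1$, for a geometrically growing sequence of primes $q\equiv1\pmod{4p}$. We may discard initial members, so $n_1$ can be taken as large as we like. Put $h_j=\lfloor\frac12\log_d n_j\rfloor$. We assume $h_j\ge\max(1,\frac14\log_d n_j)$. The \emph{port} of an arc is the number in $\{1,\dots,d\}$ of its generator. Following a fixed port permutes the vertices. By the expander mixing lemma \cite{ac88}, the number of arcs of $H_j$ from a set $S$ to a set $S'$ is at most
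\begin{equation}\label{eq:mix}
d\,|S|\,|S'|/n_j+2\sqrt{d\,|S|\,|S'|}.
\end{equation}

\begin{theorem}[\cite{for66,abnnr92}]\label{thm:code}
For every $\delta>0$ there is a finite alphabet $\Sigma$ and, for all large $n$, a map $\mathrm{Enc}_n\colon\{0,1\}^{<n}\to\Sigma^n$, computable uniformly in time polynomial in $n$, such that the images of distinct words agree in fewer than $\delta n$ positions.
\end{theorem}

This is the existence of explicit codes of positive rate and relative distance close to one. The block length is adjusted to $n$ by grouping and repeating symbols.

\section{Interreducibilities}
We reduce $\Lang$ to a problem about walks in labelled graphs, then to TBoxes with conjunction and universal restrictions, and finally to the individual fragments.

\paragraph{From Words to Graphs.}
The first lemma is the result of Alon and Chung \cite{ac88}. We include a proof by the depth-first search argument of \cite{bks12}.

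\begin{lemma}\label{lem:path}
Let $0<\eta\le1$, $d\ge1024/\eta^2$, $\delta=\eta/32$ and $n_j\ge1/\delta$. Every set $F$ of at least an $\eta$-fraction of the edges of $H_j$ contains a path of length at least $\delta n_j$.
\end{lemma}
\begin{proof}
We have $|F|\ge\eta dn_j/2$. Repeatedly deleting vertices of degree below $\eta d/2$ therefore leaves a nonempty subgraph $F'$ of minimum degree at least $\eta d/2$. Put $s=\lceil\delta n_j\rceil\le2\delta n_j$. Let $S$ be a set of vertices of $F'$ with $1\le|S|\le s$, and let $S'$ consist of $S$ and its neighbours in $F'$. Then $|S'|>2|S|$, because otherwise \eqref{eq:mix} gives
\[
\eta d|S|/2\le\bigl(4\delta d+2\sqrt{2d}\bigr)|S|\le\eta d|S|/4 .
\]
In particular, every component of $F'$ has more than $s$ vertices. Run a depth-first search in one of them until exactly $s$ vertices are finished. Each neighbour of a finished vertex is finished or on the stack. So the stack holds more than $s$ vertices, and these form a path.
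\end{proof}

Suppose the vertices of $H_j$ are coloured by $\chi_j$. The \emph{trace} of a walk $v_0\dots v_m$ is the sequence of the pairs $(\mathrm{port}(v_{t-1},v_t),\chi_j(v_t))$ for $t=1,\dots,m$. With constantly many colours, short traces can be made to identify both the graph and the position.

\begin{lemma}\label{lem:header}
Let $d\ge4$. There are colourings $\chi_j$ with $d^{18}$ colours and spanning subgraphs $H_j'$ with at least half of the edges of $H_j$, computable in time polynomial in $n_j$, with the following property. If a path of length $h_i$ in $H_i'$ has the same trace as a path in $H_j'$, then $i=j$ and the two paths are equal.
\end{lemma}
\begin{proof}
Suppose that $\chi_1,\dots,\chi_{j-1}$ are fixed, and choose $\chi_j$ uniformly at random. A \emph{candidate} is a pair of a path $\pi$ in $H_j$ and a path $\pi'$ in some $H_i$ with $i\le j$, both of length $h_i$, that have the same sequence of ports and are distinct if $i=j$. It is \emph{bad} if the traces coincide. For each $i$ there are at most $n_jn_id^{h_i}$ candidates.

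A candidate is bad with probability at most $d^{-9h_i}$. For $i<j$ the probability is $d^{-18h_i}$, since the vertices of $\pi$ are distinct. For $i=j$ the two paths start in different vertices. As ports are permutations, their vertices satisfy $v_t\ne v_t'$ for every $t$. The equations $\chi_j(v_t)=\chi_j(v_t')$ thus form a graph with $m\ge h_i$ vertices, none of them isolated. It has at most $m/2$ components, so all equations hold with probability at most $d^{-18m/2}$.

Since $d^{-8h_i}\le n_i^{-2}$, the expected number of bad candidates is at most $n_j\sum_{i\le j}1/n_i\le n_j$. There are polynomially many candidates, and their conditional probabilities under a partial colouring are easy to compute. The method of conditional expectations therefore finds a colouring with at most $n_j$ bad candidates. For each of them delete the first edge of $\pi$. This yields $H_j'$ and removes at most $n_j\le dn_j/4$ edges.

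The property now holds whenever $i\le j$. If $i>j$, apply it with $i$ and $j$ exchanged to the initial segments of length $h_j$.
\end{proof}

A \emph{$\Gamma$-graph} is a graph whose arcs carry labels from $\Gamma$, such that the arcs leaving a vertex have distinct labels. Every walk is thereby labelled by a word over $\Gamma$.

\begin{lemma}\label{lem:host}
For every $\varepsilon\in(0,1]$ there are a finite alphabet $\Gamma$ and languages $\Acc\subseteq\Safe\subseteq\Gamma^*$, decidable in time $2^{O(n)}$, where $\Safe$ is prefix-closed and the empty word is in $\Safe\setminus\Acc$, such that the following holds. From $x\in\{0,1\}^*$ one can compute in polynomial time a $\Gamma$-graph $G_x$ with $O(|x|)$ edges such that:
\begin{enumerate}
\item Every walk in $G_x$ with a label in $\Safe$ is a path.
\item If $x\notin\Lang$, then no walk in $G_x$ has a label in $\Acc$.
\item If $x\in\Lang$, then every set of at least an $\varepsilon$-fraction of the edges of $G_x$ contains a walk with a label in $\Acc$.
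\end{enumerate}
\end{lemma}
\begin{proof}
Choose $d$ and $\delta$ as in Lemma~\ref{lem:path} for $\eta=\varepsilon/2$, and take the codes of Theorem~\ref{thm:code} for this $\delta$. Let $n_1$ be so large that $\mathrm{Enc}_{n_j}$ exists and $\delta n_j\ge h_j$ for all $j$. Then apply Lemma~\ref{lem:header}. Identify the vertices of $H_j$ with the positions $1,\dots,n_j$.

Given $x$, let $j$ be least with $n_j>|x|$. The graph $G_x$ is $H_j'$, with the arc $(u,v)$ labelled by
\[
\bigl(\mathrm{port}(u,v),\ \mathrm{port}(v,u),\ \chi_j(v),\ \mathrm{Enc}_{n_j}(x)_v\bigr).
\]
Call a word \emph{reduced} if the first component of each letter differs from the second component of the preceding letter. A walk has a reduced label iff it never immediately reverses a step. The first and third components of a word form its trace.

A word $w$ is \emph{located in $H_i'$} if some prefix of $w$ has the trace of a path $\pi$ of length $h_i$ in $H_i'$. By Lemma~\ref{lem:header}, applied to the shorter of two such prefixes, $w$ determines $i$ and $\pi$. Let $\omega(w)$ be the walk in $H_i$ that starts where $\pi$ starts and follows the ports in the first components of $w$. Define the two languages as follows.
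\begin{itemize}
\item $w\in\Safe$ iff $w$ is reduced, and $\omega(w)$ is a path in case $w$ is located.
\item $w\in\Acc$ iff $w\in\Safe$, $w$ is located in some $H_i'$, $|w|\ge\delta n_i$, and for some $y\in\Lang$ with $|y|<n_i$ the fourth components of $w$ are the symbols of $\mathrm{Enc}_{n_i}(y)$ at the vertices entered by $\omega(w)$.
\end{itemize}
Then $\Safe$ is prefix-closed, and the empty word is in $\Safe\setminus\Acc$. To test a word $w$ we only need the graphs with $h_i\le|w|$, and these have at most $d^{4|w|}$ vertices. The search for $y$ takes time $2^{O(n_i)}$ and is only needed if $n_i\le|w|/\delta$. So both languages are decidable in time $2^{O(|w|)}$.

Let $\rho$ be a walk in $G_x$ with a reduced label $w$. If $|w|\le h_j$, then $\rho$ is a path by the girth bound. If $|w|\ge h_j$, then the first $h_j$ steps form a path, so $w$ is located in $H_j'$ and $\omega(w)=\rho$. This proves~(1).

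If $w\in\Acc$, then $\rho$ is a path by (1). By Lemma~\ref{lem:header}, $w$ can only be located in $H_j'$, with $\omega(w)=\rho$. Hence $\mathrm{Enc}_{n_j}(x)$ and $\mathrm{Enc}_{n_j}(y)$ agree in at least $\delta n_j$ positions, and $x=y\in\Lang$. This proves~(2).

For (3), the given set has at least an $\eta$-fraction of the edges of $H_j$. By Lemma~\ref{lem:path} it contains a path of length at least $\delta n_j\ge h_j$. The label of this path is in $\Acc$, with $y=x$.
\end{proof}

\paragraph{From Graphs to Terminologies.}
The languages $\Safe$ and $\Acc$ do not depend on $x$, so a single machine of constant size can be written on every edge. Given a family $(\T_e)_{e\in E}$ of TBoxes, we call its members \emph{blocks} and write $\T_F=\bigcup_{e\in F}\T_e$ for $F\subseteq E$.

\begin{lemma}\label{lem:core}
For every $\varepsilon\in(0,1]$ there is a constant $\ell$ with the following property. From $x$ one can compute in polynomial time a family $(\T_e)_{e\in E}$ of $O(|x|)$ blocks, each of total length at most $\ell$ and using only $\sqcap,\forall,\top,\bot$, such that:
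\begin{enumerate}
\item If $x\in\Lang$, then $\T_F$ is inconsistent whenever $|F|\ge\varepsilon|E|$.
\item If $x\notin\Lang$, then $\T_E$ has a functional model.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\Gamma,\Safe,\Acc,G_x$ from Lemma~\ref{lem:host}, and let $E$ be the edge set of $G_x$.

\emph{The machine.} We use an alternating machine $M$ whose tape can grow. Its states are existential, universal or accepting, and it rejects by looping. In state $q$ on symbol $b$ it has two moves $\tau(q,b,i)=(q',b',m)$, for $i=1,2$. A move writes $b'$ and enters $q'$. If $m\in\{-1,0,1\}$, it shifts the head by $m$. If $m\in\Gamma$, it \emph{appends} a cell containing $m$ and places the head there. The machine starts in state $q_0$ on a single cell containing $\triangleright$.

It works in rounds. At the start of a round the tape holds $\triangleright w$ and the head is on the last cell. Then $M$ existentially chooses one of the following.
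\begin{itemize}
\item Test whether $w\in\Acc$.
\item Pick $a\in\Gamma$ and branch universally. One branch tests whether $wa\in\Safe$. The other appends $a$ and starts a new round.
\end{itemize}
A test accepts or rejects and never returns. Time $2^{O(n)}$ equals alternating linear space \cite{cks81}. With a large enough tape alphabet, a test can therefore mark the last cell and then work within the existing cells, keeping $a$ in the state. Thus $M$ never leaves its tape, and it appends only from the last cell.

A \emph{placed configuration} is a reachable configuration of $M$ with $m+1$ cells, together with a path $v_0\dots v_m$ in $G_x$. Cell $t$ is placed on $v_t$. A move that does not append keeps the path. A move that appends $a$ is \emph{blocked} if no arc labelled $a$ leaves $v_m$, and it is \emph{colliding} if this arc leads to a vertex of the path. Otherwise it extends the path by this arc.

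\emph{The axioms.} The names $\Head_u^q$ and $\Sym_u^b$ describe the cell on $u$, and $\Link_{uv}$ says that $v$ follows $u$ on the path. The names $\Lft_u$ and $\Rgt_u$ say on which side of the head $u$ lies. The roles are $r_1,r_2$ and one role $s_u$ for each vertex $u$. The block $\T_e$ contains the following axioms for both orientations $(u,v)$ of $e$ and all $q,b,i$, where $\tau(q,b,i)=(q',b',m)$ and $C$ abbreviates $\Head_u^q\sqcap\Sym_u^b$.

\smallskip\noindent Start:
\[
\top\sqsubseteq\forall s_u.(\Head_u^{q_0}\sqcap\Sym_u^{\triangleright}),\qquad \forall s_u.\Win\sqsubseteq\bot.
\]
Sides:
\begin{align*}
\Link_{uv}\sqcap\Head_u^q&\sqsubseteq\Rgt_v, & \Link_{uv}\sqcap\Rgt_u&\sqsubseteq\Rgt_v,\\
\Link_{uv}\sqcap\Head_v^q&\sqsubseteq\Lft_u, & \Link_{uv}\sqcap\Lft_v&\sqsubseteq\Lft_u.
\end{align*}
Tape:
\begin{align*}
\Link_{uv}&\sqsubseteq\forall r_i.\Link_{uv}, & \Lft_u\sqcap\Sym_u^b&\sqsubseteq\forall r_i.\Sym_u^b,\\
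C&\sqsubseteq\forall r_i.\Sym_u^{b'}, & \Rgt_u\sqcap\Sym_u^b&\sqsubseteq\forall r_i.\Sym_u^b.
\end{align*}
Head:
\begin{align*}
C&\sqsubseteq\forall r_i.\Head_u^{q'} &&\text{if }m=0,\\
C\sqcap\Link_{uv}&\sqsubseteq\forall r_i.\Head_v^{q'} &&\text{if }m=1,\\
C\sqcap\Link_{vu}&\sqsubseteq\forall r_i.\Head_v^{q'} &&\text{if }m=-1,\\
C&\sqsubseteq\forall r_i.(\Link_{uv}\sqcap\Head_v^{q'}\sqcap\Sym_v^m) &&\text{if $m$ is the label of }(u,v).
\end{align*}
Acceptance:
\begin{align*}
\Head_u^q&\sqsubseteq\Win&&\text{if $q$ is accepting},\\
\Head_u^q\sqcap\forall r_i.\Win&\sqsubseteq\Win&&\text{if $q$ is existential},\\
\Head_u^q\sqcap\forall r_1.\Win\sqcap\forall r_2.\Win&\sqsubseteq\Win&&\text{if $q$ is universal}.
\end{align*}
The length of a block is bounded in terms of $M$, and hence of $\varepsilon$.

\emph{Proof of (1).} By Lemma~\ref{lem:host}, $F$ contains a path $\rho$ of positive length with a label in $\Acc$. All prefixes of this label are in $\Safe$. Let $M$ start on the first vertex $u$ of $\rho$, pick the letters of the label in turn, and then test for $\Acc$. This gives a finite accepting computation tree. Its configurations are placed on initial segments of $\rho$, and none of its moves is blocked or colliding.

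For a configuration $c$ of this tree, let $D_c$ be the conjunction of the $\Head$, $\Sym$ and $\Link$ names that describe $c$. We reason in $\T_F$. By the side axioms, $D_c$ implies $\Lft_v$ or $\Rgt_v$ for every vertex $v$ of its path that does not carry the head. The tape and head axioms then give $D_c\sqsubseteq\forall r_i.D_{c'}$ whenever move $i$ leads from $c$ to a child $c'$. Induction from the leaves, using the acceptance axioms, gives $D_c\sqsubseteq\Win$ for all $c$. Applied to the root, the start axioms yield $\top\sqsubseteq\forall s_u.\Win\sqsubseteq\bot$.

\emph{Proof of (2).} Define the \emph{winning} placed configurations inductively. Call a move \emph{good} if it is colliding or leads to a winning configuration; blocked moves are never good. A configuration is winning if it is accepting, or existential with a good move, or universal with two good moves.

We claim that no initial configuration is winning. More generally, consider the configurations at the start of a round whose tape is $\triangleright w$, where $w\in\Safe$ is the label of their path. Suppose some of them are winning, and take one that becomes winning at the earliest stage of the induction. Tests do not append, so they are winning exactly if they succeed. By Lemma~\ref{lem:host}(2), $w\notin\Acc$. Hence there is a letter $a$ such that $wa\in\Safe$ and the move appending $a$ is good. This move is not blocked, so $wa$ labels a walk. That walk is a path by Lemma~\ref{lem:host}(1), so the move is not colliding. It therefore leads to a configuration of the same kind that became winning earlier, a contradiction.

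The model consists of all placed configurations and two elements $\mathit{yes}$ and $\mathit{no}$. On configurations, $\Win$ is the winning set and the other names have the meaning stated above. At $\mathit{yes}$ all names hold. At $\mathit{no}$ exactly the $\Sym$ and $\Link$ names hold. The role $r_i$ performs move $i$, leading to $\mathit{yes}$ if the move is colliding and to $\mathit{no}$ if it is blocked. It fixes $\mathit{yes}$ and $\mathit{no}$. The role $s_u$ maps every element to the initial configuration on $u$.

The start axioms hold by the claim. The other axioms clearly hold at $\mathit{yes}$ and $\mathit{no}$. At a configuration, the side axioms hold by definition, and the acceptance axioms hold because $\forall r_i.\Win$ is true exactly if move $i$ is good. The tape and head axioms hold for an ordinary move because they describe it, and for a colliding move because all names hold at $\mathit{yes}$. For a blocked move no head axiom applies, and the tape axioms only require names that hold at $\mathit{no}$.
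\end{proof}

Give each compound subconcept of a block a new name, private to that block. In this way we may assume in Lemma~\ref{lem:core} that all axioms are \emph{basic}, that is, of the form
\[
X\sqcap Y\sqsubseteq U,\qquad X\sqsubseteq\forall r.Y,\qquad\text{or}\qquad\forall r.Y\sqsubseteq X,
\]
where each of $X,Y,U$ is a concept name, $\top$ or $\bot$.

\paragraph{From Terminologies to Fragments.}
Replacing constants by fresh names and conjunctions by quantifiers are known devices; see \cite{lew79,ms13}. We need a version in which each block works whether or not the other blocks are present.

\begin{lemma}\label{lem:frag}
Let $\forall\in\Q$, and suppose that $\exists\in\Q$ or $[B]\not\subseteq\cl V$. From a family $(\T_e)_{e\in E}$ of basic TBoxes one can compute in polynomial time names $A,Z$ and pairwise disjoint flat $B$-$\Q$-TBoxes $\widehat\T_e$ with $|\widehat\T_e|=O(|\T_e|)$ such that, for all $F\subseteq E$,
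\[
\widehat\T_F\models A\sqsubseteq Z\quad\text{iff}\quad\T_F\text{ is inconsistent}.
\]
The implied constant does not depend on $B$.
\end{lemma}
\begin{proof}
Let $A,Z$ be new names, and call an element \emph{live} if it is in $A$ but not in $Z$. In each block, replace $\top$ by $A$ and $\bot$ by $Z$. Add $A\sqsubseteq\forall r.A$ for every role $r$ of the block, and add $Z\sqsubseteq Y$ for every axiom $\forall r.Y\sqsubseteq X$. Then replace each axiom $X\sqcap Y\sqsubseteq U$ as follows, where the role $t$ and the names $P,P',X',U'$ are new for each axiom.
\begin{enumerate}
\item If $\exists\in\Q$, use $X\sqsubseteq\exists t.A$, $Y\sqsubseteq\forall t.P$ and $\exists t.P\sqsubseteq U$.
\item Otherwise pick $f\in B\setminus\cl V$. If $f$ is monotone, some minimal set of arguments that makes $f$ true has at least two members. Put $X$ and $Y$ at two of them, $A$ at the others, and $Z$ at all remaining arguments. Use the axiom $f(\dots)\sqsubseteq U$.
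\item If $f$ is not monotone, substituting $A$ and $Z$ for all but one argument gives a concept $\nu(X)$ that agrees with $\lnot X$ on live elements. Use
\begin{gather*}
A\sqsubseteq\forall t.A,\qquad\forall t.Z\sqsubseteq X',\qquad X\sqsubseteq\nu(X'),\qquad Y\sqsubseteq\forall t.P,\\
\nu(U)\sqsubseteq U',\qquad U'\sqsubseteq\forall t.P',\qquad P'\sqsubseteq\nu(P).
\end{gather*}
\end{enumerate}
Finally, replace every concept name $X$ in block $e$ by a private copy $X_e$, and add $X\sqsubseteq X_e$ and $X_e\sqsubseteq X$. This makes the blocks disjoint without changing their meaning, so we ignore the copies below.

Suppose that $\widehat\T_F$ has a model with a live element. In each of the three cases, a live element in $X\sqcap Y$ is in $U$. This is immediate in the first two. In the third, the element is not in $X'$ and so has a live $t$-successor. If the element were not in $U$, this successor would be in both $P$ and $P'$, which is impossible. Now restrict the model to its live elements. There $A$ and $Z$ mean $\top$ and $\bot$, and the axioms $X\sqsubseteq\forall r.Y$ remain true. So do the axioms $\forall r.Y\sqsubseteq X$: a discarded $r$-successor of a live element is in $A$, hence in $Z$, hence in $Y$. We obtain a model of $\T_F$.

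Conversely, take two disjoint copies of a model of $\T_F$. Let $A$ be the whole domain and $Z$ be empty. Let $P$ be the first copy, and let $P',X',U'$ be the complements of $P,X,U$. Give each element of $X\sqcap Y$ one $t$-successor in $P$, each other element of $X$ one $t$-successor outside $P$, and the remaining elements none. This is a model of $\widehat\T_F$ that violates $A\sqsubseteq Z$.
\end{proof}

\section{Main Results}
We begin with the fragments that have a quantifier.

\begin{theorem}[At least one quantifier]\label{thm:main}
There is an absolute constant $\gamma>0$ such that $\GSUBS_\Q(B)$ is $\EXP$-complete and takes time $2^{\Theta(N)}$ in each of the following cases.
\begin{enumerate}
\item $\Q=\{\exists,\forall\}$ and $B$ is arbitrary.
\item $\Q=\{\forall\}$ and $[B]\not\subseteq\cl V$.
\item $\Q=\{\exists\}$ and $[B]\not\subseteq\cl E$.
\end{enumerate}
In all other cases with $\Q\ne\emptyset$ the problem is in $\PTIME$.
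\end{theorem}
\begin{proof}
The upper bounds follow from type elimination and Theorem~\ref{thm:easy}. It remains to prove exponential hardness.

In cases (1) and (2), apply Lemma~\ref{lem:core} with $\varepsilon=\frac12$ and then Lemma~\ref{lem:frag}. The resulting blocks have at most $\kappa$ axioms each, for an absolute constant $\kappa$. So $\T=\widehat\T_E$ has $O(|x|)$ axioms. Put $\gamma=1/(2\kappa)$. If $x\notin\Lang$, then $\T\not\models A\sqsubseteq Z$. Let $x\in\Lang$, and delete at most $\gamma|\T|\le|E|/2$ axioms. Since the blocks are disjoint, at least half of them stay intact, and these entail $A\sqsubseteq Z$.

For (3) we use the duality of \cite{mei12}. Let $C^\delta$ arise from $C$ by dualizing all operators and quantifiers. Complementing all concept names turns the models of $C\sqsubseteq D$ into the models of $D^\delta\sqsubseteq C^\delta$. The duals of the functions in $B$ do not all lie in $\cl V$, so case (2) applies to them. Translate its instances axiom by axiom, and exchange $A$ and $Z$. This preserves flatness, and it preserves entailment for every subset of the axioms.
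\end{proof}

A \emph{repair} of $\T$ is a subset that does not entail $A\sqsubseteq Z$. In a no-instance, $\T$ itself is a repair. In a yes-instance, every repair has fewer than $(1-\gamma)|\T|$ axioms. In cases (1)--(3) it thus takes exponential time to compute a repair of at least $1-\gamma$ times the maximum size.

Without quantifiers the problem is propositional, and the classical PCP theorem applies.

\begin{theorem}[No quantifier]\label{thm:none}
If $[B]$ is contained in none of $\cl E,\cl V,\cl N$, then $\GSUBS_\emptyset(B)$ is $\coNP$-complete for some $\gamma>0$. Otherwise it is in $\PTIME$.
\end{theorem}
\begin{proof}
The second claim follows from Theorem~\ref{thm:easy}. Membership in $\coNP$ holds because countermodels with one element suffice. By \cite{almss98}, for some $\eta>0$ it is NP-hard to distinguish satisfiable 3-CNFs from those in which every assignment falsifies more than an $\eta$-fraction of the clauses.

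With $A$ and $Z$ in place of the constants, $B$-terms express on live elements either $\land$ and $\lor$, or $\oplus$. We form one block for each clause $l_1\lor l_2\lor l_3$. In the first case it consists of $A\sqsubseteq X_{l_1}\sqcup X_{l_2}\sqcup X_{l_3}$ and of $X_p\sqcap X_{\lnot p}\sqsubseteq Z$ for each variable $p$ of the clause. In the second case it consists of $A\sqsubseteq Y_1\oplus Y_2\oplus Y_3$ and the axioms $Y_i\sqsubseteq X_{l_i}$, where the $Y_i$ are private and $X_{\lnot p}$ stands for $X_p\oplus A$. Using private names, make the blocks flat and disjoint. Their sizes are at most some $\kappa$ that depends only on $B$.

A satisfying assignment yields a one-element model of all blocks that violates $A\sqsubseteq Z$. Conversely, at any live element the names $X_p$ give an assignment that satisfies each clause whose block holds. Hence $\gamma=\eta/\kappa$ works.
\end{proof}

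An algorithm for $\SUBS_\Q(B)$ also solves the gap problem. Hence the fragments left open in \cite{mei12} are $\EXP$-complete, except for ternary exclusive-or without quantifiers, which is $\coNP$-complete. This includes the fragment with both quantifiers and no Boolean operator.

In full $\ALC$ the gap can be made arbitrarily large.

\begin{theorem}[Axioms of bounded length]\label{thm:any}
For every $\varepsilon\in(0,1]$ there is an $\ell$ such that distinguishing $\val(\T)=1$ from $\val(\T)<\varepsilon$, for $\ALC$ TBoxes with axioms of length at most $\ell$, is $\EXP$-complete and takes time $2^{\Theta(N)}$.
\end{theorem}
\begin{proof}
Write each block $\T_e$ of Lemma~\ref{lem:core} as a single axiom $\top\sqsubseteq C_e$. These axioms are distinct, because $\Link_{uv}$ occurs only in the block of $\{u,v\}$.
\end{proof}

We finally determine an exact threshold. A \emph{$k$-clause} is an axiom $\top\sqsubseteq C_1\sqcup\dots\sqcup C_k$ in which each $C_i$ is a concept name or a negated concept name, preceded by at most two quantifiers, and the $k$ names are distinct. We write only the right-hand side.

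\begin{theorem}[Clauses]\label{thm:clauses}
There is a $k_0$ such that the following holds for all $k\ge k_0$ and TBoxes $\T$ of $k$-clauses.
\begin{enumerate}
\item A consistent subset with at least $(1-2^{-k})|\T|$ axioms exists and can be computed in polynomial time.
\item Distinguishing $\val(\T)=1$ from $\val(\T)=1-2^{-k}$ is $\EXP$-complete and takes time $2^{\Theta(N)}$.
\end{enumerate}
\end{theorem}

Part (2) has no propositional counterpart; H\aa stad's theorem needs the value $1-2^{-k}+\varepsilon$. Indeed, the fraction of satisfied clauses of a $k$-CNF is a multilinear polynomial of degree at most $k$ with mean $1-2^{-k}$. Its maximum equals its mean only if it is constant, and this is easy to check.

\begin{proof}
For (1), take one element and let every role be a loop, so that the quantifiers have no effect. A random choice of the names violates each clause with probability $2^{-k}$. Apply the method of conditional expectations.

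For (2) we prove exponential hardness. We use only the concept names $A_1,\dots,A_k$, so each of them occurs once in every clause. The \emph{pattern} of an element is the vector in $\{0,1\}^k$ of its memberships in these names. We build two sets of clauses. The set $\mathcal M$ penalizes interpretations with many patterns if $x\in\Lang$, and the set $\mathcal G$ penalizes interpretations with few patterns.

\emph{Copies and signs.} For a set $\mathcal S$ of clauses and $\mu\in\{0,1\}^k$, let $\mathcal S^\mu$ arise by changing the polarity of $A_i$ whenever $\mu_i=1$ and renaming each role $r$ to a new role $r^\mu$. Evaluating $\mathcal S^\mu$ is the same as evaluating $\mathcal S$ with the roles $r^\mu$ and with every pattern $z$ replaced by $z\oplus\mu$. Put $\mathcal S^*=\bigcup_\mu\mathcal S^\mu$. All our clauses contain a role, so this union is disjoint.

The \emph{sign} of a clause is the pattern that falsifies it when its quantifiers are erased. Both $\mathcal M$ and $\mathcal G$ will have the following property.
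\begin{itemize}
\item[$(*)$] If all elements of an interpretation have the same pattern $z$, then the number of violated clauses is at least the number of clauses with sign $z$.
\end{itemize}
Summing over $\mu$, an interpretation with only one pattern then violates at least a $2^{-k}$-fraction of $\mathcal M^*$ and of $\mathcal G^*$.

A \emph{seriality pair} for a role $r$ consists of the two clauses
\[
\bigsqcup_{i\le k}\exists r.\exists t.A_i\qquad\text{and}\qquad\bigsqcup_{i\le k}\exists r.\exists t.\lnot A_i,
\]
where $t$ occurs nowhere else. They have different signs, and both are violated if $r$ is not serial. All other clauses will be \emph{universal}, that is, free of $\exists$. If all elements have pattern $z$, then each clause with sign $z$ in a seriality pair is violated. So is each universal clause with sign $z$ whose roles are all serial.

\emph{The set $\mathcal M$.} Take the basic blocks $\T_e$ of Lemma~\ref{lem:core} for $\varepsilon=\frac12$. In functional interpretations, the three kinds of basic axioms are equivalent to
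\[
\lnot X\sqcup\lnot Y\sqcup U,\qquad\lnot X\sqcup\forall r.Y,\qquad X\sqcup\forall r.\lnot Y.
\]
Rewrite them in this form. Treat $\top$ and $\bot$ as names, whose values are fixed by two unit clauses in every block. For each name $X$ introduce a role $t_X$, and for each $e$ a role $o_e$. Transform $\T_e$ into $\mathcal M_e$ as follows.
\begin{enumerate}
\item[(a)] In the $i$-th disjunct of each clause, replace the literal $X$ or $\lnot X$ by $\forall t_X.A_i$ or $\forall t_X.\lnot A_i$, respectively. Add $\forall t_X.\lnot A_i\sqcup\forall t_X.A_j$ for each name $X$ of the block and all distinct $i,j\le3$.
\item[(b)] Add the clause $\forall r.A_j$ for each role $r$ of $\T_e$ and each $j$ with $5\le j\le k$.
\item[(c)] To each clause add the disjunct $\lnot A_i$ for every $i\ge5$ such that $A_i$ does not occur in it.
\item[(d)] For $i=1,\dots,4$, replace each clause $\alpha$ in which $A_i$ does not occur by the two clauses $\alpha\sqcup\forall o_e.A_i$ and $\alpha\sqcup\forall o_e.\lnot A_i$.
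\item[(e)] For each resulting clause and each role in it, add a new seriality pair.
\end{enumerate}
Every universal clause of $\mathcal M_e$ contains $o_e$, because $A_4$ first appears in step (d). So the $\mathcal M_e$ are disjoint sets of $k$-clauses. Each has at most $\kappa k$ members, for an absolute constant $\kappa$. Let $\mathcal M$ be their union.

To verify $(*)$, consider a satisfied clause with sign $z$. It is universal and has a role that is not serial. Its own seriality pair for that role contains a violated clause whose sign is not $z$. Different clauses are compensated by different pairs, so $(*)$ holds.

\smallskip\noindent\emph{Claim 1. If $x\in\Lang$, then an interpretation in which the pattern $1^k$ occurs violates at least $|\mathcal M|/(2\kappa k)$ clauses of $\mathcal M$.}

\smallskip
Otherwise it violates fewer than $|E|/2$ clauses. It then satisfies $\mathcal M_e$ for all $e$ in some set $F$ with $|F|\ge|E|/2$. By (e), the roles in the universal clauses of these blocks are serial. Keep exactly one successor for each element and each of these roles. The universal clauses remain true. As $o_e$ is now a function, the clauses present before step (d) are true as well.

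Let $\Delta$ be the nonempty set of elements in $A_5\sqcap\dots\sqcap A_k$. On $\Delta$ the disjuncts added in (c) are false, so the clauses from (a) and (b) hold there. By (b), $\Delta$ is closed under the roles of $\T_F$. Let $X$ hold at an element of $\Delta$ if its $t_X$-successor is in $A_1$. By (a), this is equivalent to that successor being in $A_2$, and to its being in $A_3$. We obtain a functional model of $\T_F$ on $\Delta$, contrary to Lemma~\ref{lem:core}. This proves Claim~1.

\emph{The set $\mathcal G$.} Let $u$ be a role. The set $\mathcal G$ consists of $k$ seriality pairs for $u$ and all clauses
\[
\forall u.A_j\sqcup\bigsqcup_{i\ne j}L_i\qquad\bigl(1\le j\le k,\ L_i\in\{A_i,\lnot A_i\}\bigr).
\]
Thus $|\mathcal G|=k2^{k-1}+2k$. Property $(*)$ is clear if $u$ is serial. Otherwise $2k$ clauses are violated, while at most $2k$ clauses have any given sign.

\smallskip\noindent\emph{Claim 2. For large $k$, an interpretation whose set $P$ of patterns satisfies $2\le|P|\le k^2$ violates at least a $\frac32\,2^{-k}$-fraction of $\mathcal G^*$.}

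\smallskip
Let $D(\mu)$ be the least number of zeros in $z\oplus\mu$ over all $z\in P$. We show that at least $2D(\mu)-1$ clauses of $\mathcal G^\mu$ are violated. If $u^\mu$ is not serial, then $2k$ clauses are violated. Otherwise take two elements with different patterns. Each has a $u^\mu$-successor whose pattern, shifted by $\mu$, is zero in at least $D(\mu)$ coordinates $j$. For each such $j$, one clause with quantified name $A_j$ is false at the element. The same clause can be false at both elements only if their patterns differ exactly in coordinate $j$. So at most one clause is counted twice.

For uniformly random $\mu$, Hoeffding's inequality and a union bound give $\Pr[D(\mu)<0.4k]\le k^2e^{-k/50}$. The average number of violated clauses of $\mathcal G^\mu$ is therefore at least
\[
0.8k\,\bigl(1-k^2e^{-k/50}\bigr)-1.
\]
For large $k$ this exceeds $\frac34k+3k2^{-k}=\frac32\,2^{-k}|\mathcal G|$. This proves Claim~2.

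\emph{The reduction.} Choose $k_0\ge\max(5,6\kappa)$ so large that Claim~2 holds for all $k\ge k_0$. Let $\T$ consist of $|\mathcal G|$ copies of $\mathcal M^*$ and $2|\mathcal M|$ copies of $\mathcal G^*$, with pairwise disjoint sets of roles. For fixed $k$ it has $O(|x|)$ clauses. One third of them lie in copies of $\mathcal M^*$, and two thirds in copies of $\mathcal G^*$.

Let $x\in\Lang$, and let $P$ be the set of patterns of an arbitrary interpretation.
\begin{itemize}
\item If $|P|=1$, then at least a $2^{-k}$-fraction of $\T$ is violated, by $(*)$.
\item If $2\le|P|\le k^2$, the violated fraction is at least $\frac23\cdot\frac32\,2^{-k}=2^{-k}$, by Claim~2.
\item If $|P|>k^2$, then Claim~1 applies to $\mathcal M^\mu$ for every $\mu=z\oplus1^k$ with $z\in P$. The violated fraction is at least $\frac13\cdot k^22^{-k}/(2\kappa k)\ge2^{-k}$.
\end{itemize}
Together with (1), this gives $\val(\T)=1-2^{-k}$.

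Let $x\notin\Lang$, and take a functional model $\I$ of $\T_E$ with domain $\Delta$. On $\Delta\times\{0,1\}^k$, give $(a,z)$ the pattern $z$. In every copy, interpret the roles by
\begin{align*}
r^\mu&\colon(a,z)\mapsto(r^\I(a),\,1^k\oplus\mu)&&\text{for the roles $r$ of }\T_E,\\
t_X^\mu&\colon(a,z)\mapsto(a,\,b^k\oplus\mu)&&\text{where }b=1\text{ iff }a\in X^\I,\\
u^\mu,\,o_e^\mu&\colon(a,z)\mapsto(a,\,1^k\oplus\mu).
\end{align*}
Interpret the private role of each seriality pair as the full relation. The clauses from (a) hold because $\I$ is a model, and those from (b) hold by the choice of $r^\mu$. Steps (c) and (d) only add disjuncts. The universal clauses of $\mathcal G^\mu$ hold by the choice of $u^\mu$. The seriality pairs hold because all roles are serial and all patterns occur. Hence $\val(\T)=1$.
\end{proof}

\section{Conclusion and Discussion}
Throughout Post's lattice, subsumption with a small constant gap is tractable in the same fragments as exact subsumption. In the intractable fragments with a quantifier it also keeps its running time, up to a constant factor in the exponent. The hardness of $\ALC$ and $\mathcal{FL}_0$ therefore cannot be attributed to a few critical axioms.

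A gap does not preserve hardness automatically. Subsumption for conjunction without quantifiers is $\PTIME$-complete \cite{mei12}, yet its gap version is solved by $\lceil1/\gamma\rceil$ rounds of forward chaining from $A$. The sets of axioms violated in different rounds are disjoint, so one of them has at most $\gamma|\T|$ members. If $Z$ has not been derived, deleting this set removes the subsumption. We do not know whether the gap version of $\mathcal{EL}$ subsumption is still $\PTIME$-hard.

The constants $\gamma$ and $k_0$ depend on the size of the machine in Lemma~\ref{lem:core}, and we have not optimized them. It remains open whether the threshold for $3$-clauses is $7/8$, and what the largest hard gap is for flat $\mathcal{FL}_0$ terminologies. Our reductions also use linearly many role names. It would be interesting to know whether Theorem~\ref{thm:main} holds with a fixed number of them.

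\begin{thebibliography}{99}

\bibitem{abnnr92} N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. {\em IEEE Trans.\ Inf.\ Theory}, 38(2):509--516, 1992.

\bibitem{ac88} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized tolerant networks. {\em Discrete Math.}, 72:15--19, 1988.

\bibitem{abgnv26} A.~Anshu, N.~P. Breuckmann, L.~Golowich, Q.~T. Nguyen, and U.~Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.

\bibitem{almss98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. {\em J.~ACM}, 45(3):501--555, 1998.

\bibitem{bbl05} F.~Baader, S.~Brandt, and C.~Lutz. Pushing the $\mathcal{EL}$ envelope. In {\em Proc.\ IJCAI}, pages 364--369, 2005.

\bibitem{DLHB} F.~Baader, D.~Calvanese, D.~L. McGuinness, D.~Nardi, and P.~F. Patel-Schneider, editors. {\em The Description Logic Handbook}. Cambridge University Press, 2003.

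\bibitem{bknp18} F.~Baader, F.~Kriegel, A.~Nuradiansyah, and R.~Pe\~naloza. Repairing description logic ontologies by weakening axioms. arXiv:1808.00248, 2018.

\bibitem{bks12} I.~Ben-Eliezer, M.~Krivelevich, and B.~Sudakov. The size Ramsey number of a directed path. {\em J.~Combin.\ Theory Ser.~B}, 102(3):743--755, 2012.

\bibitem{bcgm26} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly, and A.~Meier. Modal fragments. arXiv:2603.05055, 2026.

\bibitem{cks81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. {\em J.~ACM}, 28(1):114--133, 1981.

\bibitem{cfls95} A.~Condon, J.~Feigenbaum, C.~Lund, and P.~W. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. {\em Chicago J.\ Theor.\ Comput.\ Sci.}, 1995.

\bibitem{din16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem{for66} G.~D. Forney. {\em Concatenated Codes}. MIT Press, 1966.

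\bibitem{gs95} A.~G\'al and M.~Szegedy. Fault tolerant circuits and probabilistically checkable proofs. In {\em Proc.\ Structure in Complexity Theory}, 1995.

\bibitem{has01} J.~H\aa stad. Some optimal inapproximability results. {\em J.~ACM}, 48(4):798--859, 2001.

\bibitem{ho24} S.~Hirahara and N.~Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. arXiv:2401.00474, 2024.

\bibitem{ho26} S.~Hirahara and N.~Ohsaka. Optimal PSPACE-hardness of approximating $q$-CSP reconfiguration. arXiv:2607.28099, 2026.

\bibitem{hof05} M.~Hofmann. Proof-theoretic approach to description-logic. In {\em Proc.\ LICS}, pages 229--237, 2005.

\bibitem{km23} Karthik C.~S. and P.~Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140, 2023.

\bibitem{lew79} H.~R. Lewis. Satisfiability problems for propositional calculi. {\em Math.\ Systems Theory}, 13:45--53, 1979.

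\bibitem{lps88} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. {\em Combinatorica}, 8(3):261--277, 1988.

\bibitem{mei12} A.~Meier. Generalized complexity of $\ALC$ subsumption. arXiv:1205.0722, 2012.

\bibitem{ms13} A.~Meier and T.~Schneider. Generalized satisfiability for the description logic $\ALC$. {\em Theor.\ Comput.\ Sci.}, 505:55--73, 2013.

\bibitem{pos41} E.~Post. {\em The Two-Valued Iterative Systems of Mathematical Logic}. Annals of Mathematics Studies~5, 1941.

\bibitem{sc03} S.~Schlobach and R.~Cornet. Non-standard reasoning services for the debugging of description logic terminologies. In {\em Proc.\ IJCAI}, 2003.

\end{thebibliography}

\end{document}
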